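# A SHORT PROOF OF THE SCORE EXPANSION FOR AN UNKNOWN LINK

Claude

*Autonomous unpublished manuscript*

We give a short proof of the stochastic equicontinuity theorem of Weisberg and Welsh (1994) for generalized linear models whose link is estimated by kernel smoothing. As in that paper, the covariates have a smooth density, the link is smooth, all moments are finite, and the bandwidth is of order $n^{-\tau}$ with $1/6<\tau<1/4$. One integration by parts expresses the empirical process at an estimated function through the error of an ordinary kernel average, so that Rosenthal's inequality controls both. The proof yields explicit rates and allows second-order kernels. We also make three necessary repairs to the published statement. An impossible positive definiteness condition is dropped, the limiting matrix retains the trimming factor unless the trimming width tends to zero, and the variance function is required to be smooth and not too small near the values where it is used.

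*AMS subject classifications.* 62J12, 62G08, 62G20.

*Key words and phrases.* Generalized linear model, kernel smoothing, link function, single index models, stochastic equicontinuity.

## 1. Introduction.

Suppose that a response $Y$ is related to a $p$-vector of covariates $X$ by

$$E(Y\mid X)=g(X^T\beta_0),\qquad \operatorname{Var}(Y\mid X)=\sigma^2V\{g(X^T\beta_0)\},\tag{1.1}$$

where $V$ is known, while the link $g$ and the unit vector $\beta_0$ are not. Weisberg and Welsh (1994), hereafter WW, estimate $\beta_0$ by inserting kernel estimates into the quasi-likelihood score.

To describe their score, write $P_n$ for the average over $n$ observations, $U_\beta=X^T\beta$ and $U=X^T\beta_0$. Let $\gamma$ be the density of $U$, let $\mu(u)=E(X\mid U=u)$, and put $k_h(u)=h^{-1}k(u/h)$ for any function $k$. Given kernels $K$ and $L$ and a trial value $\beta$, the estimates of $\gamma$, $g$, $\mu$ and $g'$ are

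$$\begin{aligned}
\hat\gamma(u)&=P_nK_h(u-U_\beta), &\hat g(u)&=\frac{P_n\{YK_h(u-U_\beta)\}}{\hat\gamma(u)},\\
\hat\mu(u)&=\frac{P_n\{XK_h(u-U_\beta)\}}{\hat\gamma(u)}, &\hat d(u)&=\frac{P_n[\{Y-\hat g(u)\}L_h(u-U_\beta)]}{h\,\hat\gamma(u)}.
\end{aligned}\tag{1.2}$$

Their dependence on $\beta$ is suppressed. WW write $\hat g'$ for $\hat d$; we keep primes for actual derivatives.

Regions of low density are trimmed by $J_a(x)=J\{2(x-a)/\theta-1\}$. Here $J$ takes values in $[0,1]$, has two bounded derivatives, and equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put

$$\hat w=J_a(\hat\gamma)\,\hat d/V(\hat g),\qquad w=J_a(\gamma)\,g'/V(g),$$

and take any product containing one of these weights to be zero where its trimming factor is zero. The estimated score is $P_n\hat\psi_\beta$, where

$$\hat\psi_\beta=\{X-\hat\mu(U_\beta)\}\{Y-\hat g(U_\beta)\}\hat w(U_\beta).\tag{1.3}$$

We write $\psi_\beta$ for the same expression without hats.

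The main result of WW, their Theorem 2, is a linear expansion of $P_n\hat\psi_\beta$ that is uniform over $n^{-1/2}$-neighborhoods of $\beta_0$. The difficulty is that the same data are used to fit the functions in (1.3) and to form the average. Building on Härdle, Hall and Ichimura (1993), WW linearize each estimate. This produces ten remainder terms, which they treat with eleven lemmas and with martingale representations of double sums.

Related expansions have since been obtained under other conditions. Chiou and Müller (1998) also estimate $V$. Cui, Härdle and Zhu (2011) study a local linear analogue of (1.3), with the same range of bandwidths and without higher-order kernels. General methods for the reuse of data rest on degenerate $U$-processes [Delecroix, Hristache and Patilea (2006)], on entropy bounds for a class containing the estimates [Chen, Linton and Van Keilegom (2003); Escanciano, Jacho-Chávez and Lewbel (2014)], or on calculations with pairs of deleted observations [Chen, Syrgkanis and Austern (2022)].

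Our proof needs none of these devices. It uses the identity

$$\phi(t)=\int_{-\infty}^t h^{-1}e^{(u-t)/h}\{\phi(u)+h\phi'(u)\}\,du,\tag{1.4}$$

valid for Lipschitz $\phi$ with compact support. By (1.4), a centered sample average of $\phi(U_\beta)$ is the integral of $\phi+h\phi'$ against a centered kernel average that does not involve $\phi$. It therefore makes no difference whether $\phi$ was computed from the data, and the moment bound that gives the rates for (1.2) also gives equicontinuity.

Integration by parts has a long history in this subject. Nadaraya (1965) used it to pass from empirical distribution functions to kernel estimates, and Radulović and Wegkamp (2017) use it for classes of bounded variation. The control of empirical processes by Sobolev norms is also old; see Marcus (1985). Our contribution is to integrate by parts at the scale of the bandwidth. The three-term decomposition to which we apply (1.4) is the standard one of Andrews (1994) and Newey (1994). The passage from high moments to uniform bounds follows Härdle, Hall and Ichimura (1993) and WW.

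Section 2 states the theorem and relates it to the published version, and Section 3 comments on the method. The Appendix gives the complete proof, in which the only result quoted is Rosenthal's inequality.

## 2. Results.

Fix $B<\infty$ and put

$$\mathcal B=\{\beta\in\mathbb R^p:|\beta-\beta_0|\le Bn^{-1/2}\},\qquad D=\{u:\gamma(u)\ge a/2\}.$$

Only the first equation of (1.1) is used. We call the following conditions C.

(i) The observations are independent copies of $(Y,X)$, which has finite moments of all orders.

(ii) The density $f$ of $X$ and the density $\gamma$ have bounded first and second derivatives.

(iii) The link $g$ has bounded first and second derivatives.

(iv) For some positive sequence $b=n^{o(1)}$, we have $V\ge b$ and $|V'|+|V''|\le1/b$ at all points within distance $b$ of $g(D)$.

(v) $K$ and $L$ are Lipschitz with compact support, and
$$\int K=1,\qquad\int zK(z)\,dz=0,\qquad\int L=0,\qquad\int zL(z)\,dz=-1.$$

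(vi) $h=n^{-\tau+o(1)}$, where $1/6<\tau<1/4$.

(vii) $a$ and $\theta$ are positive, bounded and of the form $n^{o(1)}$.

Conditions (ii), (iii) and (v) ask for fewer derivatives and fewer vanishing kernel moments than WW do. They impose smoothness of $g$ on the support $s$ of $U$. We give this its usual meaning, that $g$ can be continued off $s$ with the same smoothness; their proof also evaluates $g$ off $s$. Their rates $h=O(n^{-\tau})$ and $a=O(1/\log n)$ are meant as exact orders, as their discussion shows. These are covered by (vi) and (vii), as is their fixed $\theta$.

The published statement needs repair in three places. Write $\Omega=X-\mu(U)$ and

$$M=E\left[\Omega\Omega^T\frac{g'(U)^2}{V\{g(U)\}}\right],$$

which is the matrix that WW denote by $A^{-1}$.

First, WW assume that $M$ is positive definite. This is impossible, because $\beta_0^T\Omega=0$; the degeneracy is also noted by Cui, Härdle and Zhu (2011, Remark 3). We make no assumption on the rank of $M$.

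Second, when $\theta$ is fixed, $J_a$ does not tend to $1$ as $a\to0$. The trimming factor must then stay in the limiting matrix. Corollary 1 covers both fixed and vanishing $\theta$.

Third, WW require only that $V$ be positive, bounded and smooth on $g(s)$. Their Lemma 9, a uniform expansion involving $1/V(\hat g)$, presupposes a condition such as (iv). Without one, the score need not even be defined. For example, let $X$ be standard normal, $Y$ binary, $V(y)=y(1-y)$, $g(u)=\exp\{-\exp(u^4)\}$ and $a=1/\log n$. On the unit interval starting at $(\log\log n)^{1/2}$ we have $\gamma/a\to\infty$ and, for large $n$, $g\le n^{-2}$. With probability tending to one, all responses there are zero, and some untrimmed observation has $V(\hat g)=0$.

Condition (iv) is mild. If $V$ has two bounded derivatives within a fixed distance of $g(s)$, it reduces to $\inf_DV(g)\ge n^{-o(1)}$. This is automatic under the positivity assumption of WW when $s$ is compact. It also holds for binary logit and probit models with unbounded covariates and $a\asymp1/\log n$, since $|u|=O\{(\log n)^{1/3}\}$ on $D$ by the tail bound (A.3) below.

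Define the estimated information matrix and its target by

$$\begin{aligned}
\hat M(\beta)&=P_n\big[\{X-\hat\mu(U_\beta)\}\{X-\hat\mu(U_\beta)\}^T\hat w(U_\beta)\hat d(U_\beta)\big],\\
M_n&=E\{\Omega\Omega^Tw(U)g'(U)\}.
\end{aligned}$$

**THEOREM 1.** *Under conditions C, for every $B<\infty$ and $\epsilon>0$,*

$$\sup_{\beta\in\mathcal B}n^{1/2}\big|P_n\hat\psi_\beta-P_n\psi_{\beta_0}+M_n(\beta-\beta_0)\big|=O_p\{n^\epsilon(n^{1/2}h^3+n^{-1/2}h^{-2})\}\tag{2.1}$$

*and*

$$\sup_{\beta\in\mathcal B}|\hat M(\beta)-M_n|=O_p\{n^\epsilon(h+n^{-1/2}h^{-3/2})\}.\tag{2.2}$$

*In particular, both suprema are $o_p(1)$.*

Theorem 1 is proved in the Appendix. Both assertions of Theorem 2 of WW, repaired as above, follow at once.

**COROLLARY 1.** *Assume conditions C, that $V>0$ on $g(s)$, that $M$ is finite and that $a\to0$. If $\theta\to0$, the suprema in* (2.1) *and* (2.2) *are $o_p(1)$ with $M$ in place of $M_n$. If $\theta$ is fixed, they are $o_p(1)$ with $M_n$ replaced by*

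$$M^{(\theta)}=E\left[\Omega\Omega^TJ\{2\gamma(U)/\theta-1\}\frac{g'(U)^2}{V\{g(U)\}}\right].$$

PROOF. Since $\gamma(U)>0$ almost surely, dominated convergence gives $M_n\to M$ in the first case and $M_n\to M^{(\theta)}$ in the second. Also $n^{1/2}|\beta-\beta_0|\le B$. □

For standard normal $X$ with $p\ge2$, $g(u)=u$ and $V=1$, the matrix $M^{(\theta)}$ is $M$ times a constant smaller than one. Thus the second repair cannot be avoided.

## 3. Discussion.

The two ends of the bandwidth range appear directly in (2.1). The term $n^{1/2}h^3$ comes from multiplying a bias of order $h^2$ in $\hat g$ by one of order $h$ in $\hat\mu$. Only this product matters, because the covariates in (1.3) are centered, and that is why second-order kernels suffice. The term $n^{-1/2}h^{-2}$ comes from multiplying the random error of a kernel average, $(nh)^{-1/2}$, by that of a derivative estimate, $(nh^3)^{-1/2}$.

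The scale in (1.4) matters. Ordinary integration by parts would bound the empirical process by the total variation of $\hat w-w$. The natural bound for this contains $n^{-1/2}h^{-5/2}$, which is small only for $\tau<1/5$. Identity (1.4) gains the factor $h^{1/2}$ needed to reach $\tau<1/4$.

We have treated the expansion only. The corollaries of WW on estimators of $\beta_0$ involve the inverse of $M$, so they would have to be restated on the orthogonal complement of $\beta_0$. We make no claim about them here.

## APPENDIX

**Proof of Theorem 1.** Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$ or $\beta$. Let $P$ denote expectation over a fresh copy of $(Y,X)$, with all estimated functions held fixed. Put

$$\delta=\beta-\beta_0,\qquad\rho=(nh)^{-1/2},\qquad r=h+\rho/h.$$

Then $n^{-1/2}\le\rho\le hr$ and $r\le n^{-1/8}$. Since $P\psi_{\beta_0}=0$,

$$P_n\hat\psi_\beta-P_n\psi_{\beta_0}+M_n\delta=T_1+T_2+T_3,\tag{A.1}$$

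where

$$T_1=(P_n-P)(\hat\psi_\beta-\psi_\beta),\qquad T_2=(P_n-P)(\psi_\beta-\psi_{\beta_0}),\qquad T_3=P\hat\psi_\beta+M_n\delta.$$

We shall show that each term is of order $hr^2\le2(h^3+n^{-1}h^{-2})$, up to a factor $n^\epsilon$.

*Probability bounds.* An event has *high probability* if its complement has probability $O(n^{-j})$ for every $j$. Following Erdős, Knowles and Yau (2013), write $Z\prec c$ if, for every $\epsilon>0$, $|Z|\le n^\epsilon c$ with high probability. The probability bounds are required to be uniform in $\beta\in\mathcal B$ and in any other parameter. For nonrandom $Z$, the relation means $|Z|\le n^{o(1)}c$.

The relation $\prec$ is preserved by finite sums and products. By Markov's inequality, $Z\prec c$ whenever $E|Z|^q\le C_qnc^q$ for all $q\ge2$. In particular, $\max_i(|X_i|+|Y_i|)\prec1$.

We use the usual *net argument*. Suppose that $Z(t)\prec c$ for $t$ in a subset of a cube $[-n,n]^j$ of fixed dimension, that $c\ge1/n$, and that $Z$ is $n^C$-Lipschitz with high probability. A union bound over an $n^{-C-1}$-net then gives $\sup_t|Z(t)|\prec c$.

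With $\|\cdot\|_q$ denoting the $L^q$ norm of a random variable, the inequality of Rosenthal (1970) states that, for a nonrandom function $F$ of $(Y,X)$ and $q\ge2$,

$$\|(P_n-P)F\|_q\le C_q\big(n^{-1/2}\|F\|_2+n^{-1+1/q}\|F\|_q\big)\le2C_qn^{-1/2}\|F\|_q.\tag{A.2}$$

*Densities.* Since $f$ is Lipschitz, $f\ge f(x)/2$ on a ball about $x$ of radius proportional to $f(x)$. Integrating over this ball shows first that $f$ is bounded, and then that $f(x)^{p+1}(1+|x|)^j\le C_jE(1+|X|)^j$. Since $f\ge0$ has bounded second derivatives, Taylor's formula gives the inequality $|\nabla f|^2\le Cf$ of Glaeser (1963). Thus $f$ and $\nabla f$ decrease faster than every power of $|x|$. Integrating over hyperplanes, we obtain

$$\gamma(u)\le C_j(1+|u|)^{-j}\quad\text{for every }j.\tag{A.3}$$

Hence $D\subset I=[-R,R]$ for some nonrandom $R$ with $1\le R\prec1$.

Let $\xi$ be $1$, $Y$ or a coordinate of $X$. By (iii), the function $G(x)=E(\xi\mid X=x)f(x)$ and its gradient also decrease faster than every power. Rotate the axes so that $\beta_0$ is the first coordinate vector, and write $\beta=(\beta_1,\beta_*)$. For bounded $k$,

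$$E\{\xi k(U_\beta)\}=\int k(u)m^\xi_\beta(u)\,du,\qquad m_\beta^\xi(u)=\frac1{\beta_1}\int_{\mathbb R^{p-1}}G\Big(\frac{u-z^T\beta_*}{\beta_1},z\Big)dz.$$

Differentiation under the integral shows that $m^\xi_\beta(u)$ is bounded and Lipschitz in $(u,\beta)$, with constants free of $n$. In particular, $U_\beta$ has a uniformly bounded density. Writing $m^\xi=m^\xi_{\beta_0}$, we have

$$\sup_u|m_\beta^\xi(u)-m^\xi(u)|\le Cn^{-1/2},\qquad m^1=\gamma,\quad m^Y=g\gamma,\quad m^X=\mu\gamma.\tag{A.4}$$

The last equation fixes the version of $\mu$.

Errors of estimation will be measured by

$$\|\phi\|=\sup_D|\phi|+h\Big(\int_D|\phi'|^2\Big)^{1/2}.$$

The first two lemmas contain the main idea. In both, $\xi$ is any fixed real function of $(Y,X)$ with all moments finite.

**LEMMA 1.** *Let $k$ be measurable with $|k(z)|\le Ce^{-|z|}$, and put $N_k(u)=(P_n-P)\{\xi k_h(u-U_\beta)\}$. Then $N_k(u)\prec\rho$ and $(\int_IN_k^2)^{1/2}\prec\rho$.*

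PROOF. Let $F=\xi k_h(u-U_\beta)$. Because $U_\beta$ has a bounded density, $P|k_h(u-U_\beta)|^t\le C_th^{1-t}$ for $t\ge1$. Hölder's inequality with exponents $q$ and $q/(q-1)$ gives $PF^2\le C_qh^{-1-1/q}$. Also $\|F\|_q\le C_q/h$. By (A.2),

$$E|N_k(u)|^q\le C_qn\rho^q.$$

By Jensen's inequality, the same bound holds for the $q$th moment of $\{(2R)^{-1}\int_IN_k^2\}^{1/2}$. Finally, $R\prec1$. □

**LEMMA 2.** *There is a random variable $Z\prec\rho$, depending on $\xi$ and $\beta$, such that*

$$|(P_n-P)\{\xi\phi(U_\beta)\}|\le Z\|\phi\|$$

*simultaneously for all Lipschitz functions $\phi$ that vanish outside $D$.*

PROOF. The integrand in (1.4) is the derivative in $u$ of $e^{(u-t)/h}\phi(u)$, which proves that identity. Set $t=U_\beta$, multiply by $\xi$ and apply $P_n-P$. With $k(z)=e^z1\{z\le0\}$, this gives

$$(P_n-P)\{\xi\phi(U_\beta)\}=\int_D\{\phi(u)+h\phi'(u)\}N_k(u)\,du.$$

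By the Cauchy–Schwarz inequality and Lemma 1, we may take $Z=(2R\int_IN_k^2)^{1/2}$. □

The other two lemmas supply the rates for the estimates. Put

$$\hat m^\xi(u)=P_n\{\xi K_h(u-U_\beta)\},\qquad\hat l^\xi(u)=h^{-1}P_n\{\xi L_h(u-U_\beta)\},$$

and collect these averages and their targets in the vectors

$$\hat v=(\hat m^1,\hat m^Y,\hat m^X,\hat l^1,\hat l^Y),\qquad v=(\gamma,\ g\gamma,\ \mu\gamma,\ \gamma',\ (g\gamma)').$$

By (ii), (iii) and the Lipschitz property of $m^X$, both $v$ and its Lipschitz constant are $\prec1$ on $[-R-1,R+1]$.

**LEMMA 3.** *We have $\|\hat v-v\|\prec r$, and $\sup_D|\hat m^\xi-m^\xi|\prec hr$ for $\xi=1,Y$. Moreover,*

$$\sup_{\beta\in\mathcal B}\Big\{\sup_D|\hat v-v|+\sup_{\mathbb R}|\hat\gamma-\gamma|\Big\}\prec r.\tag{A.5}$$

PROOF. Omitting the superscript $\xi$, write

$$\begin{aligned}
\hat m-m&=\{N_K+K_h*(m_\beta-m)\}+(K_h*m-m),\\
\hat l-m'&=h^{-1}\{N_L+L_h*(m_\beta-m)\}+(h^{-1}L_h*m-m').
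\end{aligned}$$

Let $k$ be $K$ or $L$. The function $N_k$ is Lipschitz in $(u,\beta)$ with constant at most $Ch^{-2}(P_n+P)\{|\xi|(1+|X|)\}$. Lemma 1 and the net argument therefore bound its supremum over $|u|\le n$ and $\beta\in\mathcal B$ by $\prec\rho$. Since $hN_k'=N_{k'}$ almost everywhere, Lemma 1 applied to $k'$ gives $\|N_k\|\prec\rho$. By (A.4), the function $k_h*(m_\beta-m)$ and $h$ times its derivative are uniformly $O(n^{-1/2})$. So both expressions in braces have norm $\prec\rho$.

The remaining terms are nonrandom and free of $\beta$. On $D$, Taylor's formula and (v) give $K_h*m-m\prec h$ for each $\xi$, and

$$K_h*m-m\prec h^2,\qquad h^{-1}L_h*m-m'\prec h\qquad(\xi=1,Y).$$

Their derivatives are $K_h*m'-m'$ and

$$h^{-1}\int L(z)\{m'(u-hz)-m'(u)\}\,dz-m''(u),$$

which are $\prec1$. These terms therefore have norm $\prec h$. As $r=h+\rho/h$ and $hr=h^2+\rho$, all the assertions on $D$ follow.

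For $\hat\gamma-\gamma$, the same pointwise bounds hold on all of $|u|\le n$. With high probability, $\hat\gamma(u)=0$ for all $|u|>n$ and all $\beta\in\mathcal B$, and there $\gamma(u)\le C/n$ by (A.3). □

**LEMMA 4.** *Let $\phi$ be the product of $w$ and at most three factors chosen from $g$, $g'$ and the coordinates of $\mu$. Let $\hat\phi$ be the corresponding product of estimates.*

(a) *$\phi$ vanishes outside $D$, and its supremum norm and Lipschitz constant are $\prec1$.*

(b) *With high probability, $\hat\phi$ vanishes outside $D$ for all $\beta\in\mathcal B$ and is $n^C$-Lipschitz in $(u,\beta)$.*

(c) *$\|\hat\phi-\phi\|\prec r$, $\sup_D|\hat\mu-\mu|\prec r$ and $\sup_D|\hat g-g|\prec hr$.*

PROOF. Work on the high probability event on which the left side of (A.5) is less than $n^{-1/10}$ and $\max_i(|X_i|+|Y_i|)\le n$. There $\hat v$ is $n^C$-Lipschitz in $(u,\beta)$.

Each of $\hat\phi$, $\hat\mu$ and $\hat g$ has the form $\Phi(\hat v)$, and its target is $\Phi(v)$. The function $\Phi(t)$ is a polynomial in the coordinates of $t$ and in $1/t_1$, $J_a(t_1)$ and $1/V(t_2/t_1)$. If $u\in D$ and $|t-v(u)|<n^{-1/10}$, then

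$$|t|\prec1,\qquad t_1\ge a/4,\qquad|t_2/t_1-g(u)|<b.$$

By (iv) and (vii), $\Phi$ and its first two derivatives are $\prec1$, uniformly on these balls. The mean value theorem and the chain rule

$$\{\Phi(\hat v)-\Phi(v)\}'=\nabla\Phi(\hat v)(\hat v'-v')+\{\nabla\Phi(\hat v)-\nabla\Phi(v)\}v'$$

now show that $\|\Phi(\hat v)-\Phi(v)\|\le n^{o(1)}\|\hat v-v\|$. Part (c) follows from Lemma 3, since $\hat g$ involves only $\hat m^1$ and $\hat m^Y$.

The bounds on $\Phi$ also give the bounds in (a) and (b) locally on $\{\gamma>a/2\}$. On $\{\gamma<3a/4\}$ we have $\hat\gamma<a$, so $\phi=\hat\phi=0$. These two open sets cover the line, which proves (a) and (b). □

It remains to bound the three terms of (A.1). We work on the event in Lemma 4. Multiplying out,

$$\psi_\beta=XY\,w(U_\beta)-X\,(gw)(U_\beta)-Y\,(\mu w)(U_\beta)+(\mu gw)(U_\beta),\tag{A.6}$$

and likewise for $\hat\psi_\beta$. Thus each coordinate is a signed sum of four terms $\xi\phi(U_\beta)$, with $\phi$ as in Lemma 4.

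*The term $T_1$.* Lemma 2, applied to $\hat\phi-\phi$, gives $T_1\prec\rho r\le hr^2$.

*The term $T_2$.* By Lemma 4(a), $|\phi(U_\beta)-\phi(U)|\le n^{-1/2+o(1)}|X|$. Hence (A.2) gives $T_2\prec n^{-1}\le hr^2$.

*The term $T_3$.* In $P\hat\psi_\beta$ we may replace $Y$ by $g(U)$. Put $\Delta=g(U)-g(U_\beta)$, so that

$$|\Delta|\le Cn^{-1/2}|X|,\qquad|\Delta+g'(U)X^T\delta|\le Cn^{-1}|X|^2.\tag{A.7}$$

With all functions evaluated at $U_\beta$,

$$P\hat\psi_\beta=P\{(\mu-\hat\mu)(\Delta+g-\hat g)\hat w\}+P\{(X-\mu)(g-\hat g)\hat w\}+P\{(X-\mu)\hat w\Delta\}.$$

By Lemma 4, $\hat w$ vanishes outside $D$ and $\sup|\hat w|\prec1$. The first term is therefore $\prec r(n^{-1/2}+hr)\le2hr^2$.

The second term equals

$$\int_D(m_\beta^X-\mu m^1_\beta)(g-\hat g)\hat w\,du.$$

Since $m^X-\mu m^1=0$ and $\sup_D|\mu|\prec1$, (A.4) shows that the first factor is $\prec n^{-1/2}$. So this term is $\prec n^{-1/2}hr\le hr^2$.

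For the third term, use Lemma 4(c) to replace $\hat w$ by $w$. Then use Lemma 4(a), for $w$ and $\mu w$, to replace $U_\beta$ by $U$. This gives

$$\big|\{X-\mu(U_\beta)\}\hat w(U_\beta)-\Omega w(U)\big|\le Z(1+|X|)^2,$$

where $Z\prec r$ does not depend on the fresh observation. By (A.7), the third term differs from

$$-E\{\Omega X^Tw(U)g'(U)\}\,\delta$$

by a quantity $\prec n^{-1/2}r\le hr^2$. The displayed expectation is $M_n$, because $E(\Omega\mid U)=0$. Hence $T_3\prec hr^2$.

The left side of (A.1) is therefore $\prec hr^2$ for each $\beta$. By (A.6) and Lemma 4(b), it is $n^C$-Lipschitz in $\beta$ with high probability. The net argument now gives (2.1).

Finally, each entry of $\hat M(\beta)-M_n$ is a signed sum of four terms

$$\begin{aligned}
P_n\{\xi\hat\phi(U_\beta)\}-P\{\xi\phi(U)\}={}&P_n\{\xi(\hat\phi-\phi)(U_\beta)\}+P_n[\xi\{\phi(U_\beta)-\phi(U)\}]\\
&+(P_n-P)\{\xi\phi(U)\},
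\end{aligned}$$

where $\xi$ is a product of at most two coordinates of $X$ and $\phi$ is as in Lemma 4. The first part is $\prec r$ by Lemma 4(c). The other two are $\prec n^{-1/2}$ by Lemma 4(a) and (A.2). The same net argument gives (2.2). □

## REFERENCES

ANDREWS, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **62** 43–72.

CHEN, Q., SYRGKANIS, V. and AUSTERN, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

CHEN, X., LINTON, O. and VAN KEILEGOM, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71** 1591–1608.

CHIOU, J.-M. and MÜLLER, H.-G. (1998). Quasi-likelihood regression with unknown link and variance functions. *J. Amer. Statist. Assoc.* **93** 1376–1387.

CUI, X., HÄRDLE, W. K. and ZHU, L. (2011). The EFM approach for single-index models. *Ann. Statist.* **39** 1658–1688.

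DELECROIX, M., HRISTACHE, M. and PATILEA, V. (2006). On semiparametric M-estimation in single-index regression. *J. Statist. Plann. Inference* **136** 730–769.

ERDŐS, L., KNOWLES, A. and YAU, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14** 1837–1926.

ESCANCIANO, J. C., JACHO-CHÁVEZ, D. T. and LEWBEL, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *J. Econometrics* **178** 426–443.

GLAESER, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

HÄRDLE, W., HALL, P. and ICHIMURA, H. (1993). Optimal smoothing in single-index models. *Ann. Statist.* **21** 157–178.

MARCUS, D. J. (1985). Relationships between Donsker classes and Sobolev spaces. *Z. Wahrsch. Verw. Gebiete* **69** 323–330.

NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

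NEWEY, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62** 1349–1382.

RADULOVIĆ, D. and WEGKAMP, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.

ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

WEISBERG, S. and WELSH, A. H. (1994). Adapting for the missing link. *Ann. Statist.* **22** 1674–1700.
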